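# Limits of Monotonicity for Direct and Indirect Probabilities of Causation under Independent Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Kawakami and Tian identify the natural direct and indirect probability of necessity and sufficiency (PNS) by assuming that all nested counterfactuals are monotone in one latent variable. We study how far this assumption can be weakened in causal models with independent errors and positivity.

Suppose the treatment has $t$ doses, and each increase raises the outcome risk by at least a fixed amount at every mediator value. We characterize the nested risks that the assumption permits. We also characterize those for which the controlled, natural, and evidence formulas can all be correct under any assumption. If the nested risks are linear in the doses, the proportion mediated must be below $1/t$ in the first case and below $1/(t-1)$ in the second. Both ceilings are sharp.

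For a binary outcome and a finite mediator, with the numbers of doses and mediator values part of the input, checking the assumption against the observed distribution is NP-hard. So is checking any weakening that keeps the natural PNS formulas correct. A check to accuracy $\delta$ takes time $2^{O(1/\delta)}$ times a polynomial, and this dependence on $\delta$ is optimal under the gap exponential time hypothesis (Gap-ETH).

## Introduction

Probabilities of causation measure how often a treatment is necessary or sufficient for an outcome (Pearl 1999; Tian and Pearl 2000). Mediation analysis separates the direct and indirect pathways of a treatment (Pearl 2001). Kawakami and Tian (2025a), henceforth KT, combine the two. They split PNS into a natural direct part and a natural indirect part, and identify both, with or without evidence about a subject's treatment and outcome.

Their key assumption is monotonicity of all nested counterfactuals. It extends a condition of Kawakami, Kuroki, and Tian (2024), and has since been used with two mediators (Kawakami and Tian 2025b). We ask three questions about it.

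> **(Q1).** *Which direct and indirect influences can coexist under the assumption?*
>
> **(Q2).** *How much more could the same formulas cover under a weaker assumption?*
>
> **(Q3).** *How hard is it to check the assumption, or a weaker substitute, against data?*

We work with independent errors and positivity. When the direct effect is uniformly positive, Theorems 1 and 2 answer (Q1) and (Q2) by necessary and sufficient inequalities on the nested risks. In particular, if the formulas are all correct, then the indirect PNS of any dose increase is smaller than the total PNS of its first step. Theorems 3–5 answer (Q3) for a binary outcome and a finite mediator.

Several works study restrictions that counterfactual assumptions place on data. Kwon and Roth (2024) test full mediation, and Kaido and Ponomarev (2025) derive sharp implications of exclusion and shape restrictions. Hashimoto, Kawakami, and Tian (2026) treat monotonicity without a mediator, using linear programs of size exponential in the number of doses. Zhou and Sun (2026) give compatibility conditions for monotonicity within a single mechanism of a model with independent errors. KT's assumption instead constrains the composition of two mechanisms.

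The closest observation we know is in arXiv:2612.23807, which notes that bounds based on all couplings of the nested marginals need not be attainable in a mediation model. Hardness is known for general marginal problems (Pitowsky 1991) and for counterfactual bounds on growing graphs (Zaffalon et al. 2024). Our graph has only a treatment, a mediator, and an outcome. We are not aware of earlier ceilings or complexity results for KT's assumption.

## Notations and Background

We write $u_+=\max\{u,0\}$ and use $\mathbb I(\cdot)$ for an indicator. Inequalities between random variables hold almost surely.

**Structural causal models (SCM).** KT's model is
$$X:=f_X(C,U_X),\qquad M:=f_M(X,C,U_M),\qquad Y:=f_Y(X,M,C,U_Y),$$
with covariates $C:=f_C(U_C)$. We fix a covariate value and omit it. We also fix an outcome threshold and let $Y\in\{0,1\}$ indicate that it is reached. Unless stated otherwise, $X$ takes the values $1,\dots,t$, called doses, with $t\ge2$. The mediator may be discrete, continuous, or a vector.

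**Assumption 1** (Independent errors and positivity). *The variables $U_C,U_X,U_M,U_Y$ are mutually independent. Every dose has positive probability, and the laws $p_x$ of the potential mediators $M_x$ have the same null sets.*

Independent errors is the usual reading of KT's causal graph. It is stronger than the sequential ignorability they state. Proposition 1 gives a result that does not use it.

Define
$$a_z(m)=\mathbb P(Y_{z,m}=1),\qquad W_{zx}=Y_{z,M_x},\qquad r_{zx}=\mathbb P(W_{zx}=1).$$
Thus $W_{xx}=Y_x$. We call $r$ the *risk matrix* and often write $s$ for a pair $(z,x)$. Under Assumption 1, $p_x$ is the law of $M$ given $X=x$, and $a_z(m)=\mathbb P(Y=1\mid X=z,M=m)$. Also $r_{zx}=\int a_z\,dp_x$, so all three are identified.

**Direct and indirect PNS.** For a change from dose $z$ to dose $x$, the total, controlled direct, natural direct, and natural indirect PNS are
$$\begin{aligned}
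\text{T-PNS}(z,x)&=\mathbb P(W_{zz}=0,\ W_{xx}=1),\\
\text{CD-PNS}(z,x,m)&=\mathbb P(Y_{z,m}=0,\ Y_{x,m}=1),\\
\text{ND-PNS}(z,x)&=\mathbb P(W_{zz}=0,\ W_{zx}=0,\ W_{xx}=1),\\
\text{NI-PNS}(z,x)&=\mathbb P(W_{zz}=0,\ W_{zx}=1,\ W_{xx}=1).
\end{aligned}$$
The *proportion mediated* is NI-PNS divided by T-PNS. The versions with evidence condition on $(X=e,Y=i)$. Under Assumption 1, this is the same as conditioning on $W_{ee}=i$.

**Identification under monotonicity.** We use the following form of KT's assumption.

**Assumption 2** (Nested monotonicity). *For all pairs $s,s'$, either $W_s\le W_{s'}$ or $W_{s'}\le W_s$.*

This is KT's Assumption 5′ at the fixed threshold. It follows from their Assumption 5, which makes every nested counterfactual monotone in one totally ordered latent variable. For a binary outcome the converse also holds: order the latent values by $\sum_sW_s$ and break ties arbitrarily. Our constructions all have binary outcomes, so the results apply to either version.

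KT's Theorems 1 and 2 give
$$\text{CD-PNS}(z,x,m)=(a_x(m)-a_z(m))_+,\tag{1}$$
$$\begin{aligned}
\text{ND-PNS}(z,x)&=(r_{xx}-\max\{r_{zz},r_{zx}\})_+,\\
\text{NI-PNS}(z,x)&=(\min\{r_{xx},r_{zx}\}-r_{zz})_+.
\end{aligned}\tag{2}$$
They derive (1) from a separate monotonicity condition on $f_Y$. We state it with the maximum, as in their Lemma 1. Adding the two lines of (2) gives $\text{T-PNS}(z,x)=(r_{xx}-r_{zz})_+$.

Their Theorem 4(A) gives T-PNS, ND-PNS, and NI-PNS with evidence of positive probability. Like (2), these *evidence formulas* are the values obtained by setting $W_s=\mathbb I(V<r_s)$ for one uniform variable $V$. For example,
$$\text{ND-PNS}(z,x\mid X=e,Y=1)=\frac{(\min\{r_{xx},r_{ee}\}-\max\{r_{zz},r_{zx}\})_+}{r_{ee}}.\tag{3}$$

## Ceilings on Indirect PNS

### Definition of exact models

To cover every possible replacement for KT's assumptions, we impose only their conclusions.

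**Definition 1** (Exact SCM). *An SCM is exact if (1), (2), and the evidence formulas are correct for all doses, almost all mediator values, and all evidence $(X=e,Y=i)$ of positive probability.*

### Characterization of the attainable risks

**Assumptions.** We consider treatments that have a direct effect at every mediator value.

**Assumption 3** (Uniform direct effect). *For all $z<z'$ there is $\kappa>0$ such that $a_{z'}(m)\ge a_z(m)+\kappa$ for all $m$.*

This is a condition on the observed risks. For a finite mediator, it says that the risk increases strictly with the dose in each mediator stratum. It also holds in a logistic or probit regression with a positive dose coefficient and a bounded mediator term.

**Lemmas.** Let $R_{zx}=a_z(M_x)$ and $G_s(u)=\mathbb P(R_s>u)$. Each $G_s$ is identified, and $\mathbb E[R_s]=r_s$.

Any coupling of $p_1,\dots,p_t$ defines a *threshold SCM*. Draw $(M_1,\dots,M_t)$ from the coupling. Independently draw $X$ and a uniform $U_Y$, and set $Y_{z,m}=\mathbb I(U_Y<a_z(m))$. This SCM has independent errors and reproduces the observed distribution.

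**Lemma 1.** *Under Assumption 1,*
$$\mathbb P(W_s=0,W_{s'}=1)\ \ge\ \mathbb E[(R_{s'}-R_s)_+]\ \ge\ \int_0^1(G_{s'}(u)-G_s(u))_+\,du.$$
*The first inequality is an equality in a threshold SCM.*

This is the Fréchet bound applied given the mediator's response type. Dawid, Murtas, and Musio (2016) use a similar separation of the two mechanisms for binary mediators.

**Lemma 2.** *Under Assumptions 1 and 3, $\mathbb P(W_{zx}=0,W_{z'x'}=1)>0$ for all $z<z'$ and all $x,x'$.*

So no change in the mediator can compensate every subject for a lower direct dose.

**Ceiling theorems.** The first theorem answers (Q1).

**Theorem 1** (Risks under nested monotonicity).

*(A). Under Assumptions 1, 2, and 3,*
$$r_{zx}<r_{z+1,x'}\qquad\text{for all } z<t \text{ and all } x,x'.\tag{4}$$

*(B). Every $r\in(0,1)^{t\times t}$ satisfying (4) is the risk matrix of an SCM with a $t$-valued mediator that satisfies Assumptions 1, 2, and 3.*

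Summing the inequalities $r_{zt}<r_{z+1,1}$ gives
$$\sum_{z=1}^t(r_{zt}-r_{z1})<r_{tt}-r_{11}.$$
If $r_{zx}$ is additive in $z$ and $x$, the $t$ summands are equal. The proportion mediated between doses $1$ and $t$ is then below $1/t$. For a binary treatment it is below one half.

The second theorem answers (Q2).

**Theorem 2** (Risks in exact models).

*(A). In an exact SCM satisfying Assumptions 1 and 3, for all $z<t$,*
$$r_{zx}<r_{z+1,x}\ \text{ for all }x,\qquad r_{zx}<r_{z+1,z+1}\ \text{ for all }x\ge z.\tag{5}$$
*In particular, $\text{NI-PNS}(z,x)<\text{T-PNS}(z,z+1)$ for all $x>z$.*

*(B). Every $r\in(0,1)^{t\times t}$ satisfying (5) is the risk matrix of an exact SCM with a $t$-valued mediator that satisfies Assumptions 1 and 3.*

**Corollary 1** (Linear risks). *Let $r_{zx}=r_0+\alpha z+\beta x\in(0,1)$ with $\alpha>0$ and $\beta\ge0$. Formula (2) gives the proportion mediated $\theta=\beta/(\alpha+\beta)$ for every dose increase. Among the SCMs with this risk matrix that satisfy Assumptions 1 and 3:*

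1. *some SCM satisfies Assumption 2 if and only if $\theta<1/t$;*
2. *some SCM is exact if and only if $\theta<1/(t-1)$;*
3. *some SCM satisfies (1) and (2), whatever the value of $\theta$.*

In this setting, the best possible weakening that retains all the formulas gains exactly one dose. Giving up the evidence formulas removes the ceiling.

**Corollary 2** (Continuous doses). *Let the dose range over an interval, with independent errors, mediator laws having the same null sets, and Assumption 3. Suppose $r_{xx}$ is continuous in $x$. If Assumption 2 holds, or if the SCM is exact with evidence read as $W_{ee}=i$, then $\text{NI-PNS}(z,x)=0$ for all $z,x$.*

**Remark 1.** Assumption 3 cannot be dropped. The linear Gaussian SCM satisfies Assumption 2 for all coefficients and can violate (4). Its mediator is unbounded, so $a_{z'}(m)-a_z(m)$ tends to zero in the tails when the mediator affects the outcome.

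**Remark 2.** For a finite mediator, a related restriction holds without independent errors. With many doses and linear risks, the influence must be almost entirely direct or almost entirely indirect.

**Proposition 1.** *Suppose Assumption 2 holds, $M$ has $k$ values, and $r_{zx}=r_0+\alpha z+\beta x$ with $\alpha,\beta>0$. Then, without Assumptions 1 and 3,*
$$\min\{\theta,1-\theta\}\le\frac{k-1}{t+k-2},\qquad\text{where }\theta=\frac{\beta}{\alpha+\beta}.$$

## Testing Nested Monotonicity

The ceilings use only the risk matrix. We now use the whole observed distribution. In this section the outcome is binary and the mediator has $k$ values. The *data* are rational numbers $p_x(m)>0$ and $a_z(m)$, and both $t$ and $k$ are part of the input.

### Definitions of compatibility and defect

**Definition 2.** *An SCM is compatible if it satisfies Assumption 1 and reproduces the data. Its defect is*
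$$\Delta=\max_{s,s'}\ \min\{\mathbb P(W_s=0,W_{s'}=1),\ \mathbb P(W_s=1,W_{s'}=0)\}.$$

Assumption 2 says that $\Delta=0$.

**Lemma 3.** *In any SCM, each formula in (2) has error at most $\Delta$.*

### Tests and their complexity

**Theorem 3** (Complete test).

*(A). Some compatible SCM satisfies Assumption 2 if and only if some coupling of $p_1,\dots,p_t$ satisfies $R_s\le R_{s'}$ whenever $r_s\le r_{s'}$.*

*(B). If every $a_z$ is nondecreasing in one common order on the mediator, this holds if and only if the functions $G_s$ are totally ordered pointwise.*

Part (A) is a linear program with at most $k^t$ variables. An approximate test avoids the exponential dependence on $t$.

**Theorem 4** (Approximate test). *Given the data and a rational $\delta\in(0,1)$, an algorithm running in time $2^{O(1/\delta)}$ times a polynomial in the input length does one of the following:*

1. *it correctly reports that no compatible SCM satisfies Assumption 2; or*
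2. *it returns a compatible SCM with $\Delta\le\delta$.*

By Lemma 3, this algorithm distinguishes the following two cases.

> **(Yes).** Some compatible SCM satisfies Assumption 2.
>
> **(No).** In every compatible SCM, the NI-PNS formula in (2) has error greater than $\delta$ for some pair of doses.

The matching lower bound uses Gap-ETH (Dinur 2016; Manurangsi and Raghavendra 2017). This hypothesis asserts that there are constants $c_0,\varepsilon_0,D>0$ with the following property. For 3-CNF formulas with $n$ variables and at most $Dn$ clauses, no $O(2^{c_0n})$-time algorithm distinguishes satisfiable formulas from those in which every assignment violates at least an $\varepsilon_0$ fraction of the clauses.

**Theorem 5** (Lower bounds). *The following hold even for data satisfying Assumption 3 and (4).*

*(A). Distinguishing (Yes) from (No) is NP-hard, with $1/\delta$ bounded by a polynomial in $t$.*

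*(B). Under Gap-ETH, no algorithm distinguishes them in time $2^{o(1/\delta)}$ times a polynomial in the input length.*

Case (No) concerns the formula itself, so the hardness extends to every weakening that preserves the formula.

**Corollary 3.** *Let $\mathcal A$ be any condition on binary-outcome SCMs that, under Assumptions 1 and 3, follows from Assumption 2 and implies (2) for all pairs of doses. Deciding whether some compatible SCM satisfies $\mathcal A$ is NP-hard. For Assumption 2 itself, the problem is NP-complete.*

## Illustrations

**The error beyond the ceiling can be nearly total.** Take three doses, a binary mediator, and $0<\eta<1/3$. Let
$$a_z(m)=\frac{\eta z+m}{2},\qquad p_1(1)=p_2(1)=\frac12,\qquad p_3(1)=\frac12+\eta.$$
Then $r_{11}=1/4+\eta/2$ and $r_{13}=r_{22}=1/4+\eta$, so (5) fails. Consider the change from dose 1 to dose 3, with evidence $(X=2,Y=1)$. Formula (3) assigns none of the total PNS to the direct pathway.

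Now take any compatible SCM in which (1) and (2) hold. The threshold SCM with $M_1=M_2\le M_3$ is one. By the proof of Theorem 2(A), the T-PNS and ND-PNS events intersect the evidence in $\{W_{11}=0,W_{22}=1\}$ and $\{W_{13}=0,W_{22}=1\}$, respectively. The first has probability $\eta/2$.

The difference $G_{22}-G_{13}$ equals $1/2-\eta$ on $[\eta/2,\eta)$ and $1/2$ on $[1/2+\eta/2,1/2+\eta)$. By Lemma 1, the second event has probability at least $(1-\eta)\eta/2$. So the true direct share is at least $1-\eta$, while the formula gives $0$.

**KT's simulation lies on the boundary.** With doses labelled $0,1$, let
$$\operatorname{logit}p_x(1)=1+0.5x,\qquad \operatorname{logit}a_z(m)=1+0.5z+bm,\qquad b>0.$$
By the proof of Theorem 3(B), it suffices to examine the coupling with $M_0\le M_1$. Only the order of $R_{01}$ and $R_{10}$ is in question. We have $R_{01}<R_{10}$ when $M_0=M_1$. When $M_0<M_1$, we have $R_{01}\le R_{10}$ exactly if $b\le0.5$.

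Both events have positive probability. Hence some compatible SCM satisfies Assumption 2 if and only if $b\le0.5$. KT simulate $b=0.5$.

## Conclusion

Under independent errors, positivity, and a uniform direct effect, nested monotonicity limits the indirect influence that it is used to measure. Any assumption that preserves KT's controlled, natural, and evidence formulas obeys the ceiling in Theorem 2. Going beyond that ceiling requires different formulas or bounds.

For a binary outcome and a finite mediator, the assumption can be checked to any fixed accuracy in polynomial time, while exact checking is NP-complete. Our tests take the population distribution as input and concern one threshold. Finite-sample tests, and efficient simultaneous tests at many thresholds, are not treated here.

## Appendix A: Proofs of the Ceilings

We repeatedly use the identity
$$\mathbb P(B\setminus A)=(\mathbb P(B)-\mathbb P(A))_++\min\{\mathbb P(B\setminus A),\mathbb P(A\setminus B)\}.\tag{6}$$

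**Proof of Lemma 1.** Since $U_Y$ is independent of $U_M$, we have $\mathbb P(W_s=1\mid U_M)=R_s$. Given $U_M$, the event $\{W_s=0,W_{s'}=1\}$ therefore has probability at least $(R_{s'}-R_s)_+$. In a threshold SCM the event is $\{R_s\le U_Y<R_{s'}\}$, and equality holds. Finally,
$$\mathbb E[(R_{s'}-R_s)_+]=\int_0^1\mathbb P(R_s\le u<R_{s'})\,du,$$
and the integrand is at least $(G_{s'}(u)-G_s(u))_+$. ∎

**Proof of Lemma 2.** Let $\bar a$ be the essential supremum of $a_z$. By positivity it is the same under every $p_x$, so $R_{zx}\le\bar a$. With positive probability, $a_z(M_{x'})>\bar a-\kappa/2$. On that event $R_{z'x'}>\bar a+\kappa/2$. Now apply Lemma 1. ∎

**A construction.** Let $r\in(0,1)^{t\times t}$ satisfy $r_{zx}<r_{z+1,x}$ for all $z<t$ and all $x$. For $m\in\{1,\dots,t\}$, put
$$\mu_z=\frac1t\sum_xr_{zx},\qquad a_z(m)=\frac{r_{zm}-\varepsilon\mu_z}{1-\varepsilon}.$$
Choose $\varepsilon>0$ so small that all $a_z(m)$ lie in $(0,1)$, and $r_{zm}<r_{z'm'}$ implies $a_z(m)<a_{z'}(m')$.

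With probability $1-\varepsilon$, set $M_x=x$ for all $x$. Otherwise draw $J$ uniformly from $\{1,\dots,t\}$ and set $M_x=J$ for all $x$. The resulting threshold SCM satisfies Assumptions 1 and 3. The average of $a_z$ over $m$ is $\mu_z$, so its nested risks are $(1-\varepsilon)a_z(x)+\varepsilon\mu_z=r_{zx}$.

This SCM has two further properties:

- **(i)** If $r_{zx}\le r_{zx'}$, then $W_{zx}\le W_{zx'}$.
- **(ii)** If $z<z'$ and $r_{zx}<r_{z'x'}$, then $W_{zx}\le W_{z'x'}$.

In the branch $M_x=x$, both follow from the definition of $a$ and the choice of $\varepsilon$. In the branch $M_x=J$, property (i) holds with equality, and (ii) follows from $a_z(J)<a_{z'}(J)$.

**Proof of Theorem 1.** (A). Lemma 2 excludes $W_{z+1,x'}\le W_{zx}$. Assumption 2 therefore gives $W_{zx}\le W_{z+1,x'}$, and the inequality is strict with positive probability. Taking expectations gives (4).

(B). Use the construction. Property (i) orders any two entries in the same row. By (4), property (ii) orders any two entries in different rows. ∎

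**Proof of Theorem 2.** (A). The first part of (5) follows from Assumption 3. For the second part, let $z<x$.

By (2) and Lemma 2, $\mathbb P(W_{zz}=0,W_{xx}=1)=(r_{xx}-r_{zz})_+>0$. Hence $r_{zz}<r_{xx}$ and $W_{zz}\le W_{xx}$. This holds for every pair $z<x$, so the diagonal outcomes form an increasing chain with strictly increasing risks. It remains to treat entries with $x>z$ and $r_{zx}>r_{zz}$.

By (1) and Assumption 3, $Y_{z,m}\le Y_{x,m}$ for almost all $m$. Independence of $U_M$ and $U_Y$ gives $W_{zx}\le W_{xx}$. The NI-PNS formula now reads
$$\mathbb P(W_{zz}=0,W_{zx}=1)=r_{zx}-r_{zz},$$
so $W_{zz}\le W_{zx}$.

Put $e=z+1$. Since $W_{zz}\le W_{zx}$ and $W_{ee}\le W_{xx}$, up to a null set we have
$$\{W_{zz}=0,W_{zx}=0,W_{xx}=1,W_{ee}=1\}=\{W_{zx}=0,W_{ee}=1\}.$$
So far, only (1) and (2) have been used. By Lemma 2 this event has positive probability. By (3) its probability is $(r_{ee}-r_{zx})_+$. Thus $r_{zx}<r_{ee}$, which proves (5). The bound on NI-PNS follows from (2).

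(B). Use the construction. Formula (1) holds in every threshold SCM. By (5) and (ii), $W_{11}\le\dots\le W_{tt}$.

We compare this SCM with the reference variables $W_s^*=\mathbb I(V<r_s)$ that define the formulas. The joint law of a chain of binary variables is determined by their means. So the diagonal has the same joint law under $W$ and $W^*$. There are three cases for a pair $(z,x)$.

- If $x\le z$, the T-PNS event is null for both $W$ and $W^*$.
- If $x>z$ and $r_{zx}\le r_{zz}$, then $W_{zx}\le W_{zz}$ by (i). For both $W$ and $W^*$, the NI-PNS event is null and the ND-PNS event equals the T-PNS event. Only diagonal variables remain.
- If $x>z$ and $r_{zx}>r_{zz}$, then $W_{zz}\le W_{zx}\le W_{z+1,z+1}$ by (i), (ii), and (5). So $W_{zx}$ and the diagonal form a chain, and have the same joint law as their starred versions.

In each case, (2) and all the evidence formulas hold. ∎

**Proof of Corollary 1.** Condition (4) reduces to $\beta t<\alpha+\beta$. Condition (5) reduces to $\beta(t-1)<\alpha+\beta$. Theorems 1 and 2 give the first two claims. For the third, the construction gives $W_{zz}\le W_{zx}\le W_{xx}$ whenever $z<x$. This implies (2) for all pairs, and (1) holds in every threshold SCM. ∎

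**Proof of Corollary 2.** For $z<e<x$, apply the argument for Theorem 1(A) or 2(A) to these three doses. It gives $W_{zz}\le W_{xx}$ and $r_{zx}<r_{ee}$. Letting $e$ decrease to $z$ gives $r_{zx}\le r_{zz}$. Formula (2), which holds under either hypothesis, yields $\text{NI-PNS}(z,x)=0$. For $x\le z$, T-PNS is already zero. ∎

**Proof of Proposition 1.** Relabel the doses $0,\dots,t-1$. Let $u>0$ be an entry of $r$. By Assumption 2, the matrix $W$ equals $(\mathbb I(r_{zx}\ge u))_{z,x}$ with positive probability. For a given subject, column $x$ of $W$ is determined by $M_x$. So this matrix has at most $k$ distinct columns.

Put $\lambda=\min\{\alpha,\beta\}/\max\{\alpha,\beta\}$ and $d=1+\lceil\lambda(t-1)\rceil$.

If $\beta\le\alpha$, take $u=r_{0,t-1}$. Column $x$ then has ones exactly at $z\ge\lceil\lambda(t-1-x)\rceil$. These cutoffs take every value $0,\dots,d-1$, so there are $d$ distinct nonzero columns.

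If $\alpha<\beta$, the transposed argument gives $d$ nonzero rows with strictly nested supports. Choose one column from the smallest support and one from each successive difference. These $d$ columns are distinct.

Thus $k\ge d$, so $\lambda\le(k-1)/(t-1)$. Finally, $\min\{\theta,1-\theta\}=\lambda/(1+\lambda)$. ∎

## Appendix B: Proofs for Testing

**Proof of Lemma 3.** Let $A$, $H$, and $B$ be the events $W_{zz}=1$, $W_{zx}=1$, and $W_{xx}=1$.

For ND-PNS, let $K$ be the more probable of $A$ and $H$. The other has mass at most $\Delta$ outside $K$. So $\mathbb P(B\setminus(A\cup H))$ lies between $\mathbb P(B\setminus K)-\Delta$ and $\mathbb P(B\setminus K)$. By (6), $\mathbb P(B\setminus K)$ exceeds the formula by an amount in $[0,\Delta]$.

For NI-PNS, let $K$ be the less probable of $B$ and $H$. Compare $\mathbb P((B\cap H)\setminus A)$ with $\mathbb P(K\setminus A)$ in the same way. ∎

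**Proof of Theorem 3.** (A). Under Assumption 2, $r_s\le r_{s'}$ implies $W_s\le W_{s'}$. Lemma 1 then gives $R_s\le R_{s'}$. Conversely, the threshold SCM of such a coupling satisfies Assumption 2.

(B). The condition in (A) orders the $G_s$ pointwise. For the converse, let each $M_x$ be the quantile of $p_x$ at one common uniform variable. Every $R_s$ is a nondecreasing function of that variable, so the second inequality in Lemma 1 is an equality. If the $G_s$ are totally ordered, then $r_s\le r_{s'}$ implies $G_s\le G_{s'}$ almost everywhere, because $r_s=\int G_s$. Hence $R_s\le R_{s'}$. ∎

**Proof of Theorem 4.** Put $L=\lceil3/\delta\rceil$ and $j(s)=\min\{\lfloor Lr_s\rfloor,L-1\}$. Let $\mathcal B$ be the set of sequences $b_0\le\dots\le b_L$ with entries in $\{0,1/L,\dots,1\}$. Then $|\mathcal B|=\binom{2L+1}{L}\le4^L$.

Call $(b,x,m)$ *allowed* if
$$b_{j(z,x)}\le a_z(m)\le b_{j(z,x)+1}+1/L\qquad\text{for every }z.$$
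Consider nonnegative variables $q(b)$ and $q_x(b,m)$, with $q_x(b,m)=0$ unless $(b,x,m)$ is allowed. Impose the constraints
$$\sum_mq_x(b,m)=q(b),\qquad\sum_bq_x(b,m)=p_x(m),\qquad\sum_bq(b)(b_{j+1}-b_j)\le\frac2L\tag{7}$$
for all values of the free indices, with $0\le j<L$. This linear program has at most $4^L(tk+1)$ variables and can be solved in the stated time.

*If a compatible SCM satisfies Assumption 2, then (7) is feasible.* Take the coupling from Theorem 3(A). Let $\varphi$ be the random piecewise linear function through $(0,0)$, $(1,1)$, and all points $(r_s,R_s)$. Equal values of $r_s$ have equal values of $R_s$, and $R_s=r_s$ when $r_s\in\{0,1\}$. So $\varphi$ is almost surely well defined and nondecreasing. Its knots are deterministic and $\mathbb E[R_s]=r_s$, so $\mathbb E[\varphi(u)]=u$ for every $u$.

Set $B_j=\lfloor L\varphi(j/L)\rfloor/L$. Since
$$\varphi(j(s)/L)\le R_s\le\varphi((j(s)+1)/L),$$
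each $(B,x,M_x)$ is allowed. Also $\mathbb E[B_{j+1}-B_j]\le2/L$. Hence the laws of $B$ and of $(B,M_x)$ solve (7).

*A solution of (7) gives $\Delta\le\delta$.* Draw $B$ from $q$. Given $B=b$, draw the $M_x$ independently from $q_x(b,\cdot)/q(b)$. This is a coupling of the $p_x$, so its threshold SCM is compatible.

Suppose $r_s\le r_{s'}$. If $j(s)<j(s')$, then
$$R_s\le B_{j(s)+1}+1/L\le B_{j(s')}+1/L\le R_{s'}+1/L.$$
If $j(s)=j(s')=j$, then $(R_s-R_{s'})_+\le B_{j+1}-B_j+1/L$. In both cases Lemma 1 gives
$$\mathbb P(W_s=1,W_{s'}=0)=\mathbb E[(R_s-R_{s'})_+]\le3/L\le\delta.\qquad∎$$

**Proof of Theorem 5.** Take a loopless multigraph with vertex set $\mathcal V$, edge set $E\neq\emptyset$, and $n=|\mathcal V|$, together with a rational $g\in(0,1]$. We construct data with two properties:

- If the graph is 3-colorable, then (Yes) holds.
- If every 3-coloring has at least $g|E|$ monochromatic edges, then (No) holds.

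*The data.* Orient the edges arbitrarily and put
$$h=3|E|,\qquad t=h+n,\qquad\gamma=\frac1{4(h+1)},\qquad\varepsilon=\frac g4,\qquad\delta=\frac{g\gamma}{48}.$$
The first $h$ doses are *tests* $z=(v,w,c)$, one for each edge $(v,w)$ and color $c\in\mathbb Z_3$. The last $n$ doses are identified with the vertices.

The mediator takes values in $\mathcal V\times\mathbb Z_3$. For a vertex $v$, let
$$p_v=(1-\varepsilon)\,\mathrm{Unif}(\{v\}\times\mathbb Z_3)+\varepsilon\,\mathrm{Unif}(\mathcal V\times\mathbb Z_3).$$
For a test $z=(v,w,c)$, let $p_z=p_w$ and $S_z=\{(v,c),(w,c+1),(w,c+2)\}$. Define
$$a_z(m)=\begin{cases}\gamma\,(2z+\mathbb I(m\in S_z)),&z\le h,\\[2pt] 1-\delta(t+1-z)/n,&z>h.\end{cases}$$
All risks lie in $(0,1)$, and $\max_m a_z(m)<\min_m a_{z+1}(m)$. So Assumption 3 and (4) hold.

*A proper coloring gives (Yes).* Let $\chi$ be a proper coloring. With probability $1-\varepsilon$, draw $I$ uniformly from $\mathbb Z_3$ and set $M_v=(v,\chi(v)+I)$ for every vertex. Otherwise, give all the $M_v$ one common uniform value. For each test $z=(v,w,c)$, set $M_z=M_w$. This coupling has the required marginals.

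The variables $R_{zx}$ in different rows are ordered by the separation of the $a_z$. In a vertex row they are all equal. In a test row $z=(v,w,c)$, it suffices to show that the events $\{M_u\in S_z\}$, for $u\in\mathcal V$, form a chain.

These events coincide in the second branch. In the first branch they are empty for $u\notin\{v,w\}$, and the other two satisfy
$$\{\chi(v)+I=c\}\subseteq\{\chi(w)+I\ne c\}.$$
So the threshold SCM satisfies Assumption 2.

*Small error gives a good coloring.* Suppose some compatible SCM has NI-PNS error at most $\delta$ for all pairs. Fix a test $z=(v,w,c)$ and $x\in\{v,w\}$. Since $p_v(S_z)<p_w(S_z)=p_z(S_z)$, we have $r_{zx}\le r_{zz}$. Formula (2) gives zero, so $\text{NI-PNS}(z,x)\le\delta$.

Also $\mathbb P(W_{xx}=0)\le\delta$. Lemma 1 therefore yields
$$\gamma\,\mathbb P(M_x\in S_z,M_z\notin S_z)\le\mathbb P(W_{zz}=0,W_{zx}=1)\le2\delta.$$
Because $p_z=p_w$, the case $x=w$ also gives $\mathbb P(M_z\in S_z,M_w\notin S_z)\le2\delta/\gamma$. Combining this with the case $x=v$,
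$$\mathbb P(M_v=(v,c),M_w=(w,c))\le\mathbb P(M_v\in S_z,M_w\notin S_z)\le4\delta/\gamma.$$

Color each vertex $v$ by the second coordinate of $M_v$. The first coordinate differs from $v$ with probability at most $\varepsilon$. So each edge is monochromatic with probability at most
$$2\varepsilon+12\delta/\gamma=3g/4.$$
Hence some coloring has fewer than $g|E|$ monochromatic edges. This proves the second property.

*Part (A).* Take $g=1/|E|$. Then $1/\delta=O(|E|^2)$, and 3-colorability is NP-complete (Garey, Johnson, and Stockmeyer 1976).

*Part (B).* We use the standard reduction from 3-SAT to 3-coloring, repeating shared edges to preserve the gap. Introduce vertices $T,F,O$ and one vertex for each literal.

An *OR gadget* on inputs $u,v$ consists of a new triangle $u',v',o$ and the edges $uu'$ and $vv'$. In a proper coloring, equal input colors force the output $o$ to have that color. If both inputs are colored like $T$ or $F$, the output can be given the color of their disjunction.

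For each clause $\ell_1\vee\ell_2\vee\ell_3$, add a separate block of 24 edges:

- a copy of the triangle $T,F,O$;
- copies of the three triangles $\ell_i,\neg\ell_i,O$;
- an OR gadget on $\ell_1,\ell_2$, and another on its output and $\ell_3$;
- edges from the final output to $F$ and $O$.

A satisfying assignment extends to a proper coloring. Conversely, given any coloring, call a variable true when its positive literal has the color of $T$. If a clause's block is properly colored, this assignment satisfies the clause. So every violated clause contributes a monochromatic edge in its own block.

We may therefore take $g=\varepsilon_0/24$, with $\varepsilon_0$ rational. Then $1/\delta=O(|E|)$, which is linear in the number of variables of the formula. An algorithm with the running time in (B) would contradict Gap-ETH. ∎

**Proof of Corollary 3.** In the instances of Theorem 5, case (Yes) gives a compatible SCM satisfying $\mathcal A$. In case (No), no compatible SCM satisfies (2), so none satisfies $\mathcal A$. This proves NP-hardness.

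For membership in NP, Theorem 3(A) asks for nonnegative weights on the vectors $(m_1,\dots,m_t)$ that obey the order constraints, subject to $tk$ marginal equations. If this system is feasible, it has a basic solution with at most $tk$ nonzero weights, each of polynomial bit length. Such a solution can be verified in polynomial time. ∎
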